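\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LMO}{\mathrm{LMO}_Q}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Optimal Linear Rates of Frank-Wolfe Type Methods for Relatively Smooth
Problems and Centralized Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Linear Rates of Frank-Wolfe Type Methods}
\institute{}
\maketitle

\begin{abstract}
We determine how many linear minimizations a projection-free method needs when the solution lies at depth $\delta$ inside a convex set of diameter $D$. Put $\rho=D/\delta$. For an objective with relative condition number $\kappa$, we give a linearly convergent method that makes $\widetilde O(\kappa\rho^2\log\frac1\varepsilon)$ oracle calls and needs no triangle scaling property. For centralized distributed optimization with similarity $\sigma$ and strong convexity $\mu$, we obtain $\widetilde O(\sqrt{1+\sigma/\mu}\,\rho^2\log\frac1\varepsilon)$ calls and an accelerated number of communication rounds, with no dependence on Euclidean smoothness. We prove that both bounds are optimal among deterministic methods, up to logarithmic factors. In the Euclidean case we find the exact order $\Theta(\sqrt{L/\mu}\,\rho^2\log\frac1\varepsilon)$, which improves the classical Gu\'elat--Marcotte bound by the factor $\sqrt{L/\mu}$. The main tool is a Frank-Wolfe procedure with a geometrically growing penalty, whose length does not depend on the convex function to which it is applied.
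\end{abstract}

\section{Introduction}

This paper is about the problem
\begin{equation}\label{problem}
\min_{x\in Q} f(x),
\end{equation}
in which $f$ is convex and the compact convex set $Q\subset\R^n$ is given by a linear minimization oracle (LMO), $\LMO(g)=\argmin_{s\in Q}\ip gs$. We write $x^*$ for a solution, $f^*=f(x^*)$, and $B(x,r)$ for a closed Euclidean ball. Throughout,
\begin{equation}\label{depth}
\operatorname{diam}Q\le D,\qquad B(x^*,\delta)\subset Q,\qquad \rho:=D/\delta\ge2 .
\end{equation}
If $Q$ is not full-dimensional, $\R^n$ stands for its affine hull.

Let $h$ be a closed convex function that is essentially smooth: it is differentiable on $U=\operatorname{int}\operatorname{dom}h\neq\emptyset$, and $\|\nabla h\|\to\infty$ at every boundary point of $U$. Its Bregman divergence is $V(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$. The function $f$ is $L$-smooth and $\mu$-strongly convex relative to $h$ \cite{BBT,LFN} if
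\begin{equation}\label{rel}
\mu V(x,y)\le f(x)-f(y)-\ip{\nabla f(y)}{x-y}\le LV(x,y)\quad\forall x,y\in Q\cap U .
\end{equation}
The ratio $\kappa=L/\mu$ is the \emph{relative condition number}. It can be far smaller than the Euclidean one. This happens in distributed optimization when the central node builds $h$ from its own data \cite{Hendrikx}.

Vyguzov and Stonyakin \cite{VS} proposed to make the Frank-Wolfe method converge linearly, under \eqref{depth}, at a rate governed by $\kappa$. They put $V$ into the step size and assume a triangle scaling exponent $\gamma>1$ \cite{HRX}. However, the contraction factor that they derive from \eqref{depth} contains the target accuracy and tends to $1$ as the tolerance shrinks. It remained open whether the relative condition number can govern the cost of any projection-free method, and what that cost is. We answer both questions in the following model.

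\begin{definition}\label{model}
A \emph{projection-free method} receives $x_0\in Q$, the function $h$ and the constants of the problem class. It may call the LMO with any vector. A point is \emph{admissible} if it is a convex combination of $x_0$ and the LMO answers obtained so far. The method evaluates $f$ and $\nabla f$ only at admissible points, and it returns an admissible point.
\end{definition}

The Frank-Wolfe method and its away-step, fully corrective and sliding variants are of this kind. Admissible points are exactly those whose feasibility the oracle has certified, since their hull is itself consistent with all its answers. The restriction is part of the problem: without it, an interior minimizer of a globally defined function could be found by ignoring $Q$.

\subsection{Contributions and Outline}

The table gives our bounds on the number of LMO calls. Here $\varepsilon$ is the relative accuracy, and $\Lambda$ is a Euclidean condition number of $h$. The upper bounds do not depend on $n$. The lower bounds hold in high dimension for $\rho\ge8$ and for every deterministic method, even if gradient evaluations are free.

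\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
Class & Upper bound & Lower bound\\\hline
Relative, $\kappa=L/\mu$ & $O(\kappa\rho^2\log(\kappa\rho\Lambda)\log\frac1\varepsilon)$ & $\Omega(\kappa\rho^2/\log\kappa)$\\
Similarity, $\kappa=1+\sigma/\mu$ & $O(\sqrt\kappa\,\rho^2\log(2\kappa)\log\frac1\varepsilon)$ & $\Omega(\sqrt\kappa\,\rho^2\log\frac1\varepsilon)$\\
Euclidean, $\kappa=L/\mu$ & $O(\sqrt\kappa\,\rho^2\log\frac1\varepsilon)$ & $\Omega(\sqrt\kappa\,\rho^2\log\frac1\varepsilon)$
\end{tabular}
\end{center}

\begin{itemize}
\item Section~\ref{sec:rel} introduces the growing penalty procedure and proves the linear rate under \eqref{rel} (Theorem~\ref{th:rel}). It needs neither triangle scaling nor a bounded divergence, and it covers Burg's entropy.
\item Section~\ref{sec:dist} proves the accelerated rates under similarity and in the Euclidean case (Theorems~\ref{th:sim} and~\ref{th:euc}). Both methods use $O(\sqrt\kappa\log\frac1\varepsilon)$ gradients.
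\item Section~\ref{sec:low} proves the lower bounds (Theorems~\ref{th:low1} and~\ref{th:low2}). They show that the costs of conditioning and of geometry must multiply.
\end{itemize}

\subsection{Related works}

For smooth strongly convex objectives satisfying \eqref{depth}, the Frank-Wolfe method \cite{FW} needs $O(\frac L\mu\rho^2\log\frac1\varepsilon)$ calls, by the analysis of Gu\'elat and Marcotte \cite{GM}; see also \cite{BT,survey}. We know of no better dimension-free linear rate for this class. Conditional gradient sliding \cite{LZ} accelerates the gradient count, with a bound of $O(LD^2/\epsilon)$ LMO calls for absolute error $\epsilon$. The method of \cite{DCP} accelerates on polytopes after an unaccelerated initial phase. Cutting-plane bounds \cite{LSW} grow with $n$. Takahashi, Pokutta and Takeda \cite{TPT} prove linear convergence of Bregman step sizes when the scaling exponent equals the exponent of a Euclidean error bound. Their rate involves the constant of that bound and the Bregman diameter.

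Without the restriction to an LMO, the gradient counts that we obtain are known. See \cite{LFN} for relative smoothness and \cite{AS,Hendrikx,Kovalev} for similarity. Our outer loops adapt the Bregman gradient method, the accelerated scheme of \cite{AT}, contracted proximal steps \cite{DN} and the extragradient correction of \cite{Kovalev}. Frank-Wolfe steps on a quadratic penalty or an augmented Lagrangian appear in \cite{MOLES,YFC}, with sublinear rates. Using Frank-Wolfe either to approach a point or to separate it from $Q$, as we do in Section~\ref{sec:euc}, is an idea from \cite{GK}. The new ingredient in the upper bounds is Lemma~\ref{lem:progress}.

The standard LMO lower bounds \cite{Jaggi,Lan}, and the recent ones for curved sets \cite{GL,Pokutta}, concern sublinear rates for a perfectly conditioned quadratic. In online learning, Aggarwal \cite{Aggarwal} shows that the cost of staying in the hull of the oracle answers recurs as the losses change; see also \cite{Sinha,WGKT}. Here the objective is fixed. Lower bounds on gradient evaluations under relative smoothness are due to Dragomir et al.\ \cite{Dragomir} and, for a fixed reference function, to Aguirre and Ostrovskii \cite{AO}.

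\subsection{Frank-Wolfe gap near an interior solution}

We use \eqref{depth} mainly through the following inequality, which also underlies \cite{GM}. If $s\in\LMO(g)$ and $B(u,r)\subset Q$, then comparing $s$ with $u-rg/\|g\|$ gives
\begin{equation}\label{margin}
\ip g{s-u}\le-r\|g\| .
\end{equation}
Thus the Frank-Wolfe gap $\ip g{y-s}$ exceeds $\ip g{y-u}$ by at least $r\|g\|$.

\begin{remark}
No choice of step sizes can produce a rate that depends only on $\kappa$ and $\rho$. On $Q=B(x_0,2\delta)$, the Frank-Wolfe iterates lie in $x_0$ plus the span of the past gradients. Take Nesterov's worst-case quadratic \cite[Sect.~2.1.4]{Nesterov}, with Euclidean condition number $\Lambda$ and $\|x^*-x_0\|=\delta$. Every such method needs $\Omega(\sqrt\Lambda)$ iterations on it, although $\rho=4$ and the choice $h=f$ gives $\kappa=1$. So the vector passed to the oracle has to change.
\end{remark}

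\section{Frank-Wolfe Method for Relatively Smooth Objectives with a Growing Penalty}\label{sec:rel}

Algorithm~\ref{alg:inner} takes the place of a proximal step over $Q$. Its input is a known closed convex essentially smooth function $\varphi$. It keeps an admissible point $y$ and an unconstrained point $z$, and it calls the oracle with their difference. Each subproblem is strongly convex and does not involve $Q$. Its solution lies in $\operatorname{int}\operatorname{dom}\varphi$.

\begin{algorithm}
\caption{Frank-Wolfe Procedure with Growing Penalty, $\mathrm{GP}(\varphi,y_0,\beta_0,\bar\beta)$}\label{alg:inner}
\begin{algorithmic}[1]
\Require $y_0\in Q$, $0<\beta_0<\bar\beta$
\State $y\gets y_0$, \ $\beta\gets\beta_0$, \ $z\gets\argmin_x\{\varphi(x)+\frac\beta2\|x-y\|^2\}$
\While{$\beta<\bar\beta$ and $y\ne z$}
\State $\alpha\gets\min\{\|y-z\|,D\}/(2\rho D)$
\State $z\gets\argmin_x\{\varphi(x)-(1-\alpha)\ip{\nabla\varphi(z)}x+\frac{\alpha\beta}2\|x-y\|^2\}$
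\State $s\in\LMO(y-z)$, \ $y\gets y+\alpha(s-y)$
\State $\beta\gets\big(1+\frac1{10\rho^2}\big)\beta$
\EndWhile
\State \Return $(y,z)$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the penalty steps}

\begin{lemma}[Progress lemma]\label{lem:progress}
Algorithm~\ref{alg:inner} makes at most $\lceil11\rho^2\ln(\bar\beta/\beta_0)\rceil$ LMO calls. Its output satisfies
\begin{equation}\label{inner}
\ip{\nabla\varphi(z)}{z-u}+\frac{\bar\beta}2\|y-z\|^2\le\frac{\beta_0}2\|y_0-u\|^2\qquad\forall u\in B(x^*,\delta/2).
\end{equation}
\end{lemma}

\begin{proof}
The count follows from $\ln(1+\frac1{10\rho^2})\ge\frac1{11\rho^2}$. Fix $u$ and put
\[
g=\nabla\varphi(z),\qquad a=y-z,\qquad E=\ip g{z-u}+\tfrac\beta2\|a\|^2 .
\]
Initially $g=\beta_0a$, so $E=\beta_0\ip a{y_0-u}-\frac{\beta_0}2\|a\|^2\le\frac{\beta_0}2\|y_0-u\|^2$. At termination $\beta\ge\bar\beta$ or $a=0$. It therefore suffices to show that $E^+\le(1-\alpha)E$, where $+$ marks the values after one pass through the loop.

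Let $d=y-z^+$. The optimality condition for $z^+$ is $g^+=(1-\alpha)g+\alpha\beta d$. Since $\ip{g^+-g}{z^+-z}\ge0$ and $z^+-z=a-d$, we have
\[
\ip g{z^+-z}\le\beta\ip d{a-d}=\tfrac\beta2\big(\|a\|^2-\|d\|^2-\|a-d\|^2\big).
\]
Consequently,
\[
\ip{g^+}{z^+-u}\le(1-\alpha)\Big(E-\tfrac\beta2\|d\|^2-\tfrac\beta2\|a-d\|^2\Big)+\alpha\beta\ip d{z^+-u}.
\]
Also $a^+=d+\alpha(s-y)$, so
\[
\tfrac\beta2\|a^+\|^2\le\tfrac\beta2\|d\|^2+\alpha\beta\ip d{s-y}+\tfrac\beta2\alpha^2D^2 .
\]
By \eqref{margin} with $r=\delta/2$,
\[
\ip d{z^+-u}+\ip d{s-y}=\ip d{s-u}-\|d\|^2\le-\tfrac\delta2\|d\|-\|d\|^2 .
\]
The last three inequalities give
\begin{equation}\label{onestep}
\ip{g^+}{z^+-u}+\tfrac\beta2\|a^+\|^2\le(1-\alpha)E-\tfrac\beta2S,
\end{equation}
where $S=\alpha\|d\|^2+(1-\alpha)\|a-d\|^2+\alpha\delta\|d\|-\alpha^2D^2$.

We show that $S$ pays for the increase of $\beta$. Write $t=\|d\|$ and $\ell=\min\{\|a\|,D\}$. Since $\alpha=\ell/(2\rho D)\le1/4$,
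\[
4\rho^2S\ge\big[4\rho^2\alpha t^2+2(\|a\|-t)^2\big]+2\ell t-\ell^2 .
\]
The bracket is at least $2(\ell-t)^2$. This is clear if $\|a\|=\ell$ or $t\le\ell$. Otherwise $\ell=D<t$ and $4\rho^2\alpha=2\rho$, so its first term suffices. Hence $4\rho^2S\ge t^2+(\ell-t)^2$. On the other hand, $\|a^+\|\le t+\ell/2=\frac32t+\frac12(\ell-t)$. By the Cauchy--Schwarz inequality,
\[
\|a^+\|^2\le\tfrac52\big(t^2+(\ell-t)^2\big)\le10\rho^2S .
\]
Inserting this into \eqref{onestep} gives $E^+\le(1-\alpha)E$. \qed
\end{proof}

\subsection{Linear convergence rate}

Let $x_0,x^*\in U$. The next gradient must be evaluated at $y$, whereas \eqref{inner} concerns $z$. To pass from one to the other we use constants $0<\mu_h\le L_h$ such that, with $W=V(x^*,x_0)+\mu_hD^2$,
\begin{equation}\label{hreg}
\begin{gathered}
V(x^*,x)\ge\tfrac{\mu_h}2\|x-x^*\|^2\quad\forall x\in Q\cap U,\\
\nabla h\text{ is $L_h$-Lipschitz on }\mathcal K=\{x\in U:V(x^*,x)\le3W\}.
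\end{gathered}
\end{equation}
The ratio $\Lambda=L_h/\mu_h$ enters only under a logarithm, so crude estimates are enough. For example, for Burg's entropy $h(x)=-\sum_i\ln x_i$ and $Q\subset[0,1]^n$ we may take $\mu_h=1$ and $L_h=(6W+2)^2/\delta^2$. Indeed, $x_i^*\ge\delta$, and $x_i^*/x_i\le6W+2$ on $\mathcal K$.

The method is
\begin{equation}\label{method}
\begin{gathered}
\varphi_k(x)=\tfrac1L\ip{\nabla f(x_k)}{x-x_k}+V(x,x_k),\\
(x_{k+1},z_{k+1})=\mathrm{GP}(\varphi_k,x_k,\beta_0,\bar\beta),\qquad
\beta_0=\frac{\mu_h}{8\kappa},\quad\bar\beta=64\kappa\rho^2\Lambda L_h .
\end{gathered}
\end{equation}

\begin{theorem}\label{th:rel}
Assume \eqref{depth}, \eqref{rel} and \eqref{hreg}. Each iteration of \eqref{method} uses one gradient of $f$ and at most $\lceil11\rho^2\ln(512\kappa^2\rho^2\Lambda^2)\rceil$ LMO calls. For all $k\ge1$ we have $x_k\in Q\cap U$ and
\[
V(x^*,x_k)+\frac{f(x_k)-f^*}L\le\Big(1-\frac1{2\kappa}\Big)^kV(x^*,x_0).
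\]
\end{theorem}

\begin{proof}
Put $V_k=V(x^*,x_k)$, and assume by induction that $x_k\in Q\cap U$ and $V_k\le V_0$. Write $\varphi=\varphi_k$, $y=x_{k+1}$, $z=z_{k+1}$ and $a=y-z$. By \eqref{rel} and the definition of $V$,
\begin{align}
\varphi(x^*)-\varphi(x)&\le(1-1/\kappa)V_k-(f(x)-f^*)/L&&\forall x\in Q\cap U,\label{modelineq}\\
V(x^*,x)&=\varphi(x^*)-\varphi(x)+\ip{\nabla\varphi(x)}{x-x^*}&&\forall x\in U.\label{ident}
\end{align}
Since $x_0,x^*\in\mathcal K$, we have $V_0\le L_hD^2$. Thus $W\le2L_hD^2$ and $\bar\beta\ge32W/\delta^2$.

\textbf{Step 1: $z\in\mathcal K$ and $a$ is small.} The point $z'=(\delta z+\|a\|x^*)/(\delta+\|a\|)$ lies in $U$. It also lies in $Q$: it equals $y$ if $a=0$, and otherwise it is a convex combination of $y$ and $x^*-\delta a/\|a\|$. Convexity and \eqref{modelineq} give
\[
\varphi(x^*)-\varphi(z)\le(1+\|a\|/\delta)\big(\varphi(x^*)-\varphi(z')\big)\le(1+\|a\|/\delta)V_0 .
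\]
Now \eqref{ident}, and \eqref{inner} with $u=x^*$, yield
\[
V(x^*,z)+\tfrac{\bar\beta}2\|a\|^2\le W+W\|a\|/\delta\le2W+\tfrac{\bar\beta}4\|a\|^2 .
\]
Hence $V(x^*,z)\le2W$ and $\|a\|^2\le8W/\bar\beta\le\delta^2/4$.

\textbf{Step 2: $y\in\mathcal K$.} For $x\in[z,y]\cap\mathcal K$, the three-point identity gives
\[
V(x^*,x)\le V(x^*,z)+\ip{\nabla h(z)-\nabla h(x)}{x^*-x}\le2W+2L_hD\|a\|\le\tfrac52W .
\]
The last inequality uses $\bar\beta\ge256L_h^2/\mu_h$ and $\mu_hD^2\le W$. By continuity, the segment from $z$ to $y$ cannot first leave $\mathcal K$ at a point of $U$. It cannot first leave at a boundary point of $U$ either, because $\nabla h$ is bounded on $[z,y]\cap\mathcal K$. So $y\in\mathcal K$.

\textbf{Step 3: contraction.} Apply \eqref{inner} with $u=x^*-a$, for which $z-u=y-x^*$. Since $\beta_0\le\bar\beta/4$,
\[
\ip{\nabla\varphi(z)}{y-x^*}\le\beta_0\|x_k-x^*\|^2-\tfrac{\bar\beta}4\|a\|^2 .
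\]
Using $\|\nabla\varphi(y)-\nabla\varphi(z)\|\le L_h\|a\|$, Young's inequality and \eqref{hreg}, we get
\[
\ip{\nabla\varphi(y)}{y-x^*}\le\beta_0\|x_k-x^*\|^2+\frac{L_h^2}{\bar\beta}\|y-x^*\|^2\le\frac{V_k+V_{k+1}}{4\kappa}.
\]
Together with \eqref{modelineq} and \eqref{ident} at $x=y$, this gives
\[
\Big(1-\frac1{4\kappa}\Big)V_{k+1}+\frac{f(x_{k+1})-f^*}L\le\Big(1-\frac3{4\kappa}\Big)V_k .
\]
The theorem follows because $1-\frac3{4\kappa}\le(1-\frac1{4\kappa})(1-\frac1{2\kappa})$. \qed
\end{proof}

\section{Application to Distributed Optimization}\label{sec:dist}

Now the objective is $F=\frac1m\sum_{j=1}^mf_j$, and node $j$ stores $f_j$. The central node holds the LMO and a convex differentiable function $\tilde F$ on $\R^n$, for instance $f_1$. In one communication round it broadcasts an admissible point $x$ and learns $\nabla F(x)$. We assume that $F$ is differentiable and $\mu$-strongly convex on $\R^n$ in the Euclidean sense, and that $G=F-\tilde F$ satisfies the \emph{similarity} condition
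\begin{equation}\label{sim}
\|\nabla G(x)-\nabla G(y)\|\le\sigma\|x-y\|\qquad\forall x,y\in\R^n .
\end{equation}
The relative condition number is then of order $\kappa=1+\sigma/\mu$ \cite{Hendrikx,VS}. Algorithm~\ref{alg:dist} attains its square root. It never uses values of $F$, and the calls to GP need no communication.

\begin{algorithm}
\caption{Accelerated Frank-Wolfe Method under Similarity}\label{alg:dist}
\begin{algorithmic}[1]
\Require $x_0\in Q$, \ $\kappa=1+\sigma/\mu$, \ $\theta=1/(3\sqrt\kappa)$
\State $\hat x_0=y_0=v_0=x_0$
\For{$k=0,1,2,\dots$}
\State $p_k=(1-\theta)x_k+\theta y_k$; obtain $\nabla G(p_k)$ \Comment{one round}
\State $\varphi_k(z)=\frac12\|z-v_k\|^2+\frac1\mu\tilde F((1-\theta)\hat x_k+\theta z)+\frac\theta\mu\ip{\nabla G(p_k)}z$
\State $(y_{k+1},z_{k+1})=\mathrm{GP}(\varphi_k,y_k,\theta/16,18\kappa^2)$
\State $x_{k+1}=(1-\theta)x_k+\theta y_{k+1}$; obtain $\nabla G(x_{k+1})$ \Comment{one round}
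\State $\hat x_{k+1}=(1-\theta)\hat x_k+\theta z_{k+1}$
\State $w_k=z_{k+1}-\frac\theta\mu(\nabla G(x_{k+1})-\nabla G(p_k))$
\State $v_{k+1}=(w_k+\theta\hat x_{k+1})/(1+\theta)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Accelerated convergence rate}

We need an auxiliary lemma. For $\theta\in(0,1/3]$, define
\[
P(v,y)=\tfrac{1+\theta}2\|v-x^*\|^2+\tfrac12\|v-y\|^2 .
\]

\begin{lemma}\label{lem:coupling}
Let $v,y,y^+,z,w,c\in\R^n$ satisfy $\|z-w\|\le\frac19\|y^+-y\|$, and let $v^+=(w+\theta c)/(1+\theta)$. Then
\begin{multline*}
\ip{v-w}{z-x^*}-\tfrac\theta2\|c-x^*\|^2+\tfrac1{18}\|y^+-y\|^2+\tfrac\theta{32}\big(\|y-x^*\|^2+\|z-x^*\|^2\big)\\
\le(1-\tfrac\theta2)P(v,y)-P(v^+,y^+)+2\|y^+-z\|^2 .
\end{multline*}
\end{lemma}

\begin{proof}
We have
\begin{align*}
2\ip{v-w}{z-x^*}&=\|v-x^*\|^2-\|w-x^*\|^2-\|v-z\|^2+\|w-z\|^2,\\
\|w-x^*\|^2+\theta\|c-x^*\|^2&=(1+\theta)\|v^+-x^*\|^2+(1+1/\theta)\|v^+-w\|^2,\\
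\|v^+-y^+\|^2&\le3\big(\|v^+-w\|^2+\|w-z\|^2+\|z-y^+\|^2\big).
\end{align*}
Since $1+1/\theta\ge3$, these imply
\begin{multline*}
\ip{v-w}{z-x^*}-\tfrac\theta2\|c-x^*\|^2+P(v^+,y^+)\\
\le\tfrac12\|v-x^*\|^2-\tfrac12\|v-z\|^2+2\|w-z\|^2+\tfrac32\|y^+-z\|^2 .
\end{multline*}
The remaining terms satisfy
\begin{align*}
2\|w-z\|^2+\tfrac1{18}\|y^+-y\|^2&\le\tfrac1{12}\|y^+-y\|^2\\
&\le\tfrac14\big(\|y^+-z\|^2+\|v-z\|^2+\|v-y\|^2\big),\\
\tfrac\theta{32}\big(\|y-x^*\|^2+\|z-x^*\|^2\big)&\le\tfrac\theta8\|v-x^*\|^2+\tfrac1{48}\big(\|v-y\|^2+\|v-z\|^2\big).
\end{align*}
Add these bounds. The coefficient of $\|v-z\|^2$ is negative. For the other terms, use $\frac12+\frac\theta8\le(1-\frac\theta2)\frac{1+\theta}2$ and $\frac{13}{48}\le\frac12(1-\frac\theta2)$. \qed
\end{proof}

\begin{theorem}\label{th:sim}
Assume \eqref{depth} and \eqref{sim}. Each iteration of Algorithm~\ref{alg:dist} uses two communication rounds and at most $\lceil11\rho^2\ln(864\kappa^{5/2})\rceil$ LMO calls. The points $p_k,x_k$ are admissible, and
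\[
\mu\|x_k-x^*\|^2\le12\Big(1-\frac1{6\sqrt{1+\sigma/\mu}}\Big)^k\big(F(x_0)-F^*\big).
\]
\end{theorem}

\begin{proof}
Admissibility holds by construction, and the count follows from Lemma~\ref{lem:progress}. After dividing $F$ and $\tilde F$ by $\mu$, we may assume $\mu=1$. By \eqref{depth}, $x^*$ minimizes $F$ on $\R^n$. Put
\[
\Delta_k=F(\hat x_k)-F^*,\quad P_k=P(v_k,y_k),\quad b_k=x_k-\hat x_k,\quad z=z_{k+1},\quad a=y_{k+1}-z .
\]
The strong convexity inequalities at $\hat x_{k+1}$, applied to $\hat x_k$ and $x^*$, give
\[
\Delta_{k+1}\le(1-\theta)\Delta_k+\theta\ip{\nabla F(\hat x_{k+1})}{z-x^*}-\tfrac\theta2\|\hat x_{k+1}-x^*\|^2 .
\]
By the definitions of $\varphi_k$ and $w_k$,
\[
\theta\nabla F(\hat x_{k+1})=\nabla\varphi_k(z)+(v_k-w_k)+\zeta,\qquad\zeta=\theta\big(\nabla G(\hat x_{k+1})-\nabla G(x_{k+1})\big).
\]
Lemma~\ref{lem:progress} and the bound $\|\zeta\|\le\theta\kappa\|b_{k+1}\|$ yield
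\begin{align*}
\ip{\nabla\varphi_k(z)}{z-x^*}&\le\tfrac\theta{32}\|y_k-x^*\|^2-9\kappa^2\|a\|^2,\\
\ip\zeta{z-x^*}&\le\tfrac\theta{32}\|z-x^*\|^2+8\theta\kappa^2\|b_{k+1}\|^2 .
\end{align*}
Moreover, $\|z-w_k\|\le\sigma\theta^2\|y_{k+1}-y_k\|\le\frac19\|y_{k+1}-y_k\|$. So Lemma~\ref{lem:coupling} applies with $c=\hat x_{k+1}$, and
\[
\Delta_{k+1}+P_{k+1}\le(1-\tfrac\theta2)(\Delta_k+P_k)+8\theta\kappa^2\|b_{k+1}\|^2-7\kappa^2\|a\|^2 .
\]
Since $b_{k+1}=(1-\theta)b_k+\theta a$, convexity of the squared norm gives
\[
(16+8\theta)\|b_{k+1}\|^2\le16(1-\tfrac\theta2)\|b_k\|^2+7\|a\|^2 .
\]
Therefore $\Psi_k=\Delta_k+P_k+16\kappa^2\|b_k\|^2$ satisfies $\Psi_{k+1}\le(1-\theta/2)\Psi_k$. Finally, strong convexity gives $\Psi_0\le3\Delta_0$ and $\|x_k-x^*\|^2\le4\Delta_k+2\|b_k\|^2\le4\Psi_k$. \qed
\end{proof}

The theorem does not assume that $\nabla F$ is Lipschitz. If it is $L_F$-Lipschitz, the inequality $F(x_k)-F^*\le\frac{L_F}2\|x_k-x^*\|^2$ gives the same rate for function values.

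\subsection{The Euclidean case}\label{sec:euc}

Suppose that \eqref{rel} holds with $h=\frac12\|\cdot\|^2$, and let $\kappa=L/\mu$ and $\theta=1/(3\sqrt\kappa)$. A simpler inner loop then removes the logarithmic factor. Start from $y_0=v_0=x_0$. At iteration $k$, put
\[
p_k=(1-\theta)x_k+\theta y_k,\qquad\tilde v=v_k-\tfrac\theta\mu\nabla f(p_k).
\]
Starting from $y=y_k$, repeat the following steps, in which $d=y-\tilde v$.
\begin{enumerate}
\item If $\|d\|\le\frac1{10}\|y_k-\tilde v\|$, stop with $w_k=\tilde v$.
\item Compute $s\in\LMO(d)$. If $\ip d{y-s}\le\delta\|d\|$, stop with $w_k=y$.
\item Replace $y$ by $y+\alpha(s-y)$, where $\alpha=\min\{1,\delta\|d\|/D^2\}$.
\end{enumerate}
Then set $y_{k+1}=y$, $x_{k+1}=(1-\theta)x_k+\theta y$ and $v_{k+1}=(w_k+\theta p_k)/(1+\theta)$.

\begin{theorem}\label{th:euc}
Under \eqref{depth}, each iteration of this method uses one gradient and at most $7\rho^2$ LMO calls, and
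\[
f(x_k)-f^*\le3\Big(1-\frac16\sqrt{\frac\mu L}\Big)^k\big(f(x_0)-f^*\big).
\]
\end{theorem}

\begin{proof}
Step 3 gives $\|d^+\|^2\le\|d\|^2-2\alpha\delta\|d\|+\alpha^2D^2$.

\textbf{Case 1 ($\alpha<1$).} Then $\|d^+\|^2\le(1-\rho^{-2})\|d\|^2$. This happens at most $\lceil\rho^2\ln100\rceil$ times.

\textbf{Case 2 ($\alpha=1$).} Then $\delta\|d\|\ge D^2$, so $\|d^+\|\le\|d\|-\delta/2$. The distance to $\tilde v$ varies by at most $D$ over $Q$, so this happens at most $2\rho$ times.

The number of calls is thus at most $\rho^2\ln100+2\rho+2\le7\rho^2$.

Now normalize $\mu=1$. At either exit,
\[
\|y_{k+1}-w_k\|\le\tfrac19\|y_{k+1}-y_k\|,\quad\theta\ip{\nabla f(p_k)}{y_{k+1}-x^*}\le\ip{v_k-w_k}{y_{k+1}-x^*}.
\]
At the first exit this follows from the triangle inequality and $\theta\nabla f(p_k)=v_k-w_k$. At the second, $\theta\nabla f(p_k)=v_k-w_k+d$, and $\ip d{y-x^*}\le0$ by \eqref{margin}. Let $\Delta_k=f(x_k)-f^*$. Applying \eqref{rel} at $p_k$ to the points $x_{k+1}$, $x_k$ and $x^*$, we get
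\[
\Delta_{k+1}\le(1-\theta)\Delta_k+\theta\ip{\nabla f(p_k)}{y_{k+1}-x^*}-\tfrac\theta2\|p_k-x^*\|^2+\tfrac1{18}\|y_{k+1}-y_k\|^2 .
\]
By Lemma~\ref{lem:coupling} with $z=y^+=y_{k+1}$ and $c=p_k$, the quantity $\Delta_k+P(v_k,y_k)$ contracts by the factor $1-\theta/2$. Initially it is at most $3\Delta_0$. \qed
\end{proof}

\section{Lower Bounds}\label{sec:low}

Our methods spend about $\rho^2$ oracle calls on every gradient. We now show that storing and reusing old answers cannot avoid this.

Fix a deterministic projection-free method with $x_0=0$. A zero query can be answered by $0$, so we may assume that the $j$-th call asks for a maximizer of $\ip{w_j}{\cdot}$, where $\|w_j\|=1$. We create a \emph{candidate}
\begin{equation}\label{cand}
s_j=2\delta w_j+\xi_j,\qquad\xi_j\perp w_1,\dots,w_j,\qquad\|s_j\|\le D/2,
\end{equation}
and return the first maximizer of $\ip{w_j}{\cdot}$ among $s_1,\dots,s_j$.

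\begin{lemma}\label{lem:oracle}
After $N$ calls, all answers are correct for the set
\[
Q=\operatorname{conv}\big(B(0,2\delta)\cup\{s_1,\dots,s_N\}\big).
\]
If $\rho\ge4$ and $\|x^*\|\le\delta$, this set satisfies \eqref{depth}.
\end{lemma}

\begin{proof}
We have $\ip{w_j}{s_j}=2\delta$. No point of the ball has a larger value, and $\ip{w_j}{s_l}=2\delta\ip{w_j}{w_l}\le2\delta$ for $l>j$. Finally, $B(x^*,\delta)\subset Q\subset B(0,D/2)$. \qed
\end{proof}

\subsection{The Euclidean and distributed cases}

We write Nesterov's chain quadratic \cite{Nesterov} in a basis whose consecutive vectors form an angle of order $1/\rho$. This is large enough to hide each new basis vector from a candidate of norm $D/2$. It also slows the decay of the solution along the chain by a factor of order $\rho^2$.

\begin{theorem}\label{th:low1}
Let $\rho\ge8$, $\kappa=L/\mu\ge1$ and $n\ge2N+1+\rho^2\sqrt\kappa$. For every deterministic projection-free method making at most $N$ LMO calls, there are a quadratic $f$ with $\mu I\preceq\nabla^2f\preceq LI$ and a set $Q$ satisfying \eqref{depth} such that the output $\hat x$ obeys
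\[
2\big(f(\hat x)-f^*\big)\ge\mu\|\hat x-x^*\|^2\ge\frac1{18}\exp\Big(-\frac{20N}{\rho^2\sqrt\kappa}\Big)\big(f(x_0)-f^*\big).
\]
\end{theorem}

\begin{proof}
We may assume that exactly $N$ calls are made. Put
\[
\tau=\sqrt{1-16/\rho^2}\ge\frac{\sqrt3}2,\qquad\nu=\frac{1-\tau}{\tau\sqrt\kappa}=\frac{16}{\tau(1+\tau)\rho^2\sqrt\kappa},\qquad T=N+\lfloor1/\nu\rfloor .
\]
Then $8\le\nu\rho^2\sqrt\kappa\le10$, so $T\ge1$ and $n\ge N+T+1$. For orthonormal vectors $e_0,\dots,e_T$, to be chosen during the run, define unit vectors
\[
a_0=e_0,\qquad a_k=\tau a_{k-1}+\sqrt{1-\tau^2}\,e_k .
\]
With $t_k=\ip{a_k}x$, let
\[
f(x)=\frac\mu2\|x\|^2+\frac{(L-\mu)\tau}{2(1-\tau^2)}\sum_{k=1}^T(t_k-t_{k-1})^2-\eta t_0 .
\]
Choose $\eta>0$ so that the minimizer $x^*$ has norm $\delta$. This value does not depend on the vectors $e_k$. Expanding $\|x\|^2\ge t_0^2+\sum_{k\ge1}(t_k-\tau t_{k-1})^2/(1-\tau^2)$ gives
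\begin{equation}\label{gram}
(1-\tau^2)\|x\|^2\ge\tau\sum_{k=1}^T(t_k-t_{k-1})^2+(1-\tau)^2\sum_{k=1}^{T-1}t_k^2+(1-\tau)(t_0^2+t_T^2),
\end{equation}
with equality on the span of the $e_k$. In particular, $\mu I\preceq\nabla^2f\preceq LI$.

\textbf{The oracle.} Fix $e_0$ arbitrarily. At call $j$, choose $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to $w_1,\dots,w_j$, and take
\[
s_j=2\delta\Big(w_j-\frac{\tau\ip{a_{j-1}}{w_j}}{\sqrt{1-\tau^2}}\,e_j\Big).
\]
After the run, choose the remaining $e_k$ orthogonal to all the $w_j$. We have $\|s_j\|\le2\delta/\sqrt{1-\tau^2}=D/2$, so \eqref{cand} holds. Also $\ip{a_j}{s_j}=0$, and hence $\ip{a_k}{s_j}=0$ for all $k\ge j$. After $j$ calls, every admissible point therefore has $t_k=0$ for $k\ge j$. The value and gradient of $f$ at such a point involve only $e_0,\dots,e_j$. Thus any number of evaluations can be answered consistently.

\textbf{The solution.} The point $x^*$ lies in the span of the $e_k$. By the equality case of \eqref{gram}, the numbers $t_k^*=\ip{a_k}{x^*}$ satisfy
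\begin{align*}
L\tau(t_0^*-t_1^*)+\mu(1-\tau)t_0^*&=(1-\tau^2)\eta,\\
t_{k-1}^*+t_{k+1}^*&=(2+\tau\nu^2)t_k^*\qquad(1\le k<T),\\
t_{T-1}^*&=(1+\nu/\sqrt\kappa)t_T^* .
\end{align*}
Here $t_T^*\ne0$, because $\eta\ne0$. Since $\tau(1+\nu)\le1$, the map $q\mapsto2+\tau\nu^2-1/q$ sends $[1,1+\nu]$ into itself. Backward induction gives $t_{k-1}^*/t_k^*\in[1,1+\nu]$ for all $k$. The first equation now shows that $t_0^*>0$ and
\[
(1-\tau^2)\eta\le\big(L\tau\nu+\mu(1-\tau)\big)t_0^*=\mu(1-\tau)(\sqrt\kappa+1)t_0^* .
\]
Consequently $f(0)-f^*=\eta t_0^*/2\le\mu\sqrt\kappa\,(t_0^*)^2$.

\textbf{The error.} The output is orthogonal to $a_N,\dots,a_T$. Apply \eqref{gram} to $x^*-\hat x$. There are at least $1/\nu$ indices in $[N,T]$, and each has $t_k^*\ge\exp(-\nu N-1)t_0^*$. So
\[
\|\hat x-x^*\|^2\ge\frac{1-\tau}2\sum_{k=N}^T(t_k^*)^2\ge\frac{\tau\sqrt\kappa}2\exp(-2\nu N-2)\,(t_0^*)^2 .
\]
It remains to use $\frac\tau2\exp(-2)\ge\frac1{18}$ and Lemma~\ref{lem:oracle}. \qed
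\end{proof}

\begin{corollary}
For $\rho\ge8$ and $\varepsilon\le1/100$, the dimension-free deterministic LMO complexity of reducing $f-f^*$ by the factor $\varepsilon$ in the Euclidean case is $\Theta(\sqrt{L/\mu}\,\rho^2\log\frac1\varepsilon)$. Under similarity, the LMO count of Theorem~\ref{th:sim} is optimal up to a factor $O(\log(2+\sigma/\mu))$.
\end{corollary}

\begin{proof}
The first claim combines Theorems~\ref{th:euc} and~\ref{th:low1}. For the second, apply Theorem~\ref{th:low1} with $L=\mu+\sigma$, $F=f$ and $\tilde F=\frac\mu2\|\cdot\|^2$. This instance is realized by two nodes, with $f_1=\tilde F$ and $f_2=2F-\tilde F$. \qed
\end{proof}

\subsection{The relatively smooth case}

For a general reference function the square root is unattainable, even when $h$ is known completely. As in \cite{GN,AO}, we smooth a maximum of shifted coordinates. We then add a determinant argument, which shows that discovering these coordinates costs $\Omega(\rho^2)$ oracle calls each, on average.

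Let $\psi(t)=\sqrt{1+t^2}$, and let $\omega(t)=t\operatorname{arsinh}t-\psi(t)+1$ be the hyperbolic entropy \cite{GHS}. Thus $\omega(0)=\omega'(0)=0$ and $\omega''=1/\psi$. For $t\in\R^T$, put
\[
\Phi(t)=\max_{\lambda\ge0,\ \sum_k\lambda_k=1}\ \sum_{k=1}^T\Big(-\lambda_k(t_k+4k)+\tfrac12\lambda_k(1-\lambda_k)\psi(t_k)\Big).
\]

\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(a)] The functions $\Phi$ and $3\sum_k\omega(t_k)-\Phi$ are convex, and $\|\nabla\Phi\|\le3/2$.
\item[(b)] If $|t_k|\le1$ for all $k\ge j$, then $\Phi(t)$ and $\nabla\Phi(t)$ are determined by $t_1,\dots,t_j$, and $\partial_k\Phi(t)=0$ for $k>j$.
\item[(c)] We have $\Phi(0)=-4$, \ $\Phi(t)\ge-\min_kt_k-4T$, and $\Phi(A,\dots,A)\le-A/2$ for $A\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The maximized expression is convex in $t$ and strongly concave in $\lambda$. So $\Phi$ is convex and differentiable. At the maximizer $\lambda$ we have $\partial_k\Phi=-\lambda_k+\frac12\lambda_k(1-\lambda_k)\psi'(t_k)$, whence $|\partial_k\Phi|\le\frac32\lambda_k$. On $\R\times[0,1]$, the function
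\[
H(t,\lambda)=3\omega(t)+\lambda t-\tfrac12\lambda(1-\lambda)\psi(t)
\]
has $H_{tt}\ge23/(8\psi)$, $H_{\lambda\lambda}=\psi$ and $|H_{t\lambda}|\le3/2$. It is therefore jointly convex. Hence $3\sum_k\omega(t_k)-\Phi(t)=\min_\lambda\sum_k(H(t_k,\lambda_k)+4k\lambda_k)$ is convex.

(b) For $k\ge j$, the derivative of the maximized expression in $\lambda_k$ differs from $-4k$ by at most $1+\sqrt2/2<2$. Moving weight from an index $k>j$ to $j$ thus increases the expression. So the maximizer vanishes beyond $j$.

(c) The first claim follows from (b) with $j=1$. For the second, take $\lambda$ to be a vertex of the simplex. For the third, use $\psi(A)\le A+1$. \qed
\end{proof}

\begin{theorem}\label{th:low2}
There are absolute constants $c,\kappa_0>0$ with the following property. For all $\kappa\ge\kappa_0$ and $\rho\ge8$ there is a separable reference function $h$ on $\R^n$ such that every deterministic projection-free method making at most $c\kappa\rho^2/\ln\kappa$ LMO calls returns a point with
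\[
f(\hat x)-f^*\ge\tfrac12\big(f(x_0)-f^*\big)
\]
on some instance satisfying \eqref{depth}, \eqref{rel} and \eqref{hreg} with $L/\mu=\kappa$. Both $n$ and $\Lambda$ are bounded by a polynomial in $\kappa$ and $\rho$.
\end{theorem}

\begin{proof}
For an even integer $T$, put $A=40T$ and $K=4T\ln(3A)$. Take the largest such $T$ with $6K+3\le\kappa$, so that $T=\Omega(\kappa/\ln\kappa)$. We allow $N=\lfloor T\rho^2/64\rfloor$ calls. Rescaling the variable changes none of $\kappa,\rho,\Lambda$, so we may assume that $\delta=3K(3A)^8+2$. Put
\[
b=2\delta\sqrt T,\qquad r=\frac1{2b\sqrt T},\qquad\eta=\frac1{2bT}.
\]
Write $x=(u,v)\in\R^{n_1}\times\R^{2N}$, where $n_1=T+\lceil4N\delta^2/\eta^2\rceil$. Take a smooth cutoff $\chi(v)\in[0,1]$ with $\chi(0)=1$, $\chi(v)=0$ for $\|v\|\ge r$, $\|\nabla\chi\|=O(1/r)$ and $\|\nabla^2\chi\|=O(1/r^2)$. Define
\[
h(x)=\sum_{i=1}^{n_1}\omega(u_i)+\frac M2\|v\|^2,\qquad f(x)=h(x)+K\chi(v)\Phi(u_{i_1},\dots,u_{i_T}).
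\]
Here $M=CK^2\psi(D)/r^2$ for a large absolute constant $C$. The distinct indices $i_1,\dots,i_T$ will be chosen during the run, and $h$ does not depend on them.

\textbf{Step 1: conditioning.} By Lemma~\ref{lem:chain}(a), $\nabla\Phi$ is Lipschitz, so it is enough to compare Hessians almost everywhere on $B(0,D)$. In a direction $(\dot u,\dot v)$, the Hessian form of $h$ is at least $\|\dot u\|^2/\psi(D)+M\|\dot v\|^2$. Regard $\Phi$ as a function of $u$. The Hessian form of $f-h$ is the sum of $K\chi\nabla^2\Phi[\dot u,\dot u]$ and
\[
2K\ip{\nabla\chi}{\dot v}\ip{\nabla\Phi}{\dot u}+K\Phi\,\nabla^2\chi[\dot v,\dot v].
\]
The first term lies between $0$ and $3K$ times the form of $h$. We have $\|\nabla\Phi\|\le\frac32$ and $|\Phi|\le4+\frac32D$. By Young's inequality and the choice of $M$, the displayed expression is at most half the form of $h$ in absolute value. Hence $\frac12\nabla^2h\preceq\nabla^2f\preceq(3K+\frac32)\nabla^2h$. So \eqref{rel} holds with $\mu=\frac12$ and $L=\kappa/2$, and \eqref{hreg} holds with $\mu_h=1/\psi(D)$ and $L_h=M$.

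\textbf{Step 2: the solution.} Suppose that $f(x)<0$, and let $\ell=\max\{0,\min_ku_{i_k}\}$. Lemma~\ref{lem:chain}(c) gives
\[
T\omega(\ell)\le h(x)\le K(\ell+4T).
\]
If $\ell\ge4T$, then $\omega(\ell)\ge\ell(\ln(2\ell)-1)$ implies $\ln(2\ell)\le1+8\ln(3A)$. In all cases, therefore, $\ell\le2(3A)^8$ and $h(x)\le3K(3A)^8$. Since $\omega\ge\psi-1$, $\sum_i(\psi(u_i)-1)\ge\psi(\|u\|)-1$ and $M\ge1$, we obtain $\|x\|\le h(x)+2\le\delta$.

The point with $u_{i_1}=\dots=u_{i_T}=A$ and all other coordinates zero has value at most $TA\ln(3A)-KA/2=-10KT$. So it lies in $B(0,\delta)$. For the set $Q$ of Lemma~\ref{lem:oracle}, it follows that
\begin{equation}\label{fstar}
f^*\le-10KT,\qquad\|x^*\|\le\delta .
\end{equation}

\textbf{Step 3: the oracle.} In \eqref{cand}, choose $\xi_j$ in the $v$-space, orthogonal to $w_1,\dots,w_j$ and $\xi_1,\dots,\xi_{j-1}$, with $\|\xi_j\|^2=D^2/4-4\delta^2$. Call an index $i$ \emph{light} if $|u_i|\le\eta$ for every candidate created so far. The $u$-part of a candidate has norm at most $2\delta$, so at least $T$ indices are always light.

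Begin at level $j=1$ with an arbitrary $i_1$, and treat the output as one more evaluation point. An evaluation point \emph{opens} the current level $j$ if $\|v\|<r$ and $|u_{i_j}|>1$. In that case, record it as $x^{(j)}$. If $j<T$, also choose an unused light index $i_{j+1}$ and move to level $j+1$. After the run, choose all remaining indices among the unused light ones.

As long as level $T$ has not been opened, every evaluation can be answered consistently. If $\|v\|\ge r$, then $f$ and $h$ have the same value and gradient. Otherwise, after the possible change of level, the point has $|u_{i_k}|\le1$ for the current index and for all indices chosen later. Then Lemma~\ref{lem:chain}(b) determines the answer.

\textbf{Step 4: level $T$ is never opened.} Suppose that $x^{(1)},\dots,x^{(T)}$ have been recorded after $N'\le N$ calls. Let $Z$ be the $T\times T$ matrix whose entry $Z_{kj}$ is the coordinate $u_{i_k}$ of $x^{(j)}$. Then $|Z_{jj}|>1$, and $|Z_{kj}|\le\eta$ for $k>j$. Setting the latter entries to zero gives a triangular matrix $Z_0$ with
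\[
|\det Z_0|\ge1,\qquad\|Z_0\|\le b,\qquad\|Z-Z_0\|\le T\eta=\frac1{2b}.
\]
At least $T/2$ singular values of $Z_0$ are therefore no smaller than $1/b$. So $\|Zq\|\ge\|q\|/(2b)$ for all $q$ in a subspace of dimension $T/2$. For such $q$, the point $\sum_jq_jx^{(j)}=(u,v)$ satisfies
\[
\|v\|\le r\sqrt T\|q\|=\frac{\|q\|}{2b}\le\|u\| .
\]
Thus the span of the candidates contains a subspace of dimension $T/2$ on which $\|x\|^2\ge2\|v\|^2$.

Let $S$ be the matrix with columns $s_1,\dots,s_{N'}$, and let $S_v$ be its $v$-part. Column $j$ of $S_v$ is at distance at least $\|\xi_j\|$ from the span of the earlier columns. Together with Hadamard's inequality, this gives
\[
\det(S_v^\top S_v)\ge(D^2/4-4\delta^2)^{N'},\qquad\det(S^\top S)\le(D^2/4)^{N'}.
\]
All eigenvalues of $S^\top S$ relative to $S_v^\top S_v$ are at least $1$. By the Courant--Fischer theorem, $T/2$ of them are at least $2$. Hence
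\[
2^{T/2}\le\frac{\det(S^\top S)}{\det(S_v^\top S_v)}\le\Big(1+\frac{16}{\rho^2-16}\Big)^{N}\le\exp\frac{22N}{\rho^2}\le\exp\frac{11T}{32}.
\]
This is impossible, because $\ln2>11/16$.

The output therefore has $\|v\|\ge r$ or $|u_{i_T}|\le1$. In both cases, Lemma~\ref{lem:chain}(c) and \eqref{fstar} give $f(\hat x)\ge-K(4T+1)\ge f^*/2$. Since $f(0)<0$, we conclude that $f(\hat x)-f^*\ge\frac12(f(0)-f^*)$. \qed
\end{proof}

On these instances, method \eqref{method} halves the error with $O(\kappa\rho^2\log^2(\kappa\rho))$ calls. So Theorem~\ref{th:rel} is optimal up to logarithmic factors.

\section{Conclusion}

For interior solutions, the relative condition number does govern projection-free optimization, as proposed in \cite{VS}, provided that the reference function shapes the oracle query. Up to logarithms, a constant-factor reduction of the error costs $\kappa(D/\delta)^2$ linear minimizations for a general reference function and $\sqrt{1+\sigma/\mu}\,(D/\delta)^2$ under similarity. In the Euclidean case the upper and lower bounds agree up to an absolute constant.

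Our methods use bounds on the problem constants, including a lower bound on $\delta$. Those of Theorems~\ref{th:rel} and~\ref{th:sim} also solve unconstrained proximal problems for $h$ or $\tilde F$ exactly. We leave open the remaining logarithmic gaps and the extension of the lower bounds to randomized methods.

\begin{thebibliography}{99}
\bibitem{Aggarwal} Aggarwal, V.: Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254 (2026)
\bibitem{AO} Aguirre, J.M., Ostrovskii, D.M.: Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476 (2026)
\bibitem{AS} Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. In: NeurIPS (2015)
\bibitem{AT} Auslender, A., Teboulle, M.: Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. 16 (2006)
\bibitem{BBT} Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. 42 (2017)
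\bibitem{BT} Beck, A., Teboulle, M.: A conditional gradient method with linear rate of convergence for solving convex linear systems. Math. Methods Oper. Res. 59 (2004)
\bibitem{survey} Braun, G., Carderera, A., Combettes, C.W., Hassani, H., Karbasi, A., Mokhtari, A., Pokutta, S.: Conditional gradient methods. arXiv:2211.14103 (2022)
\bibitem{DCP} Diakonikolas, J., Carderera, A., Pokutta, S.: Locally accelerated conditional gradients. In: AISTATS (2020)
\bibitem{DN} Doikov, N., Nesterov, Y.: Contracting proximal methods for smooth convex optimization. SIAM J. Optim. 30 (2020)
\bibitem{Dragomir} Dragomir, R.A., Taylor, A.B., d'Aspremont, A., Bolte, J.: Optimal complexity and certification of Bregman first-order methods. Math. Program. 194 (2022)
\bibitem{FW} Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. 3 (1956)
\bibitem{GK} Garber, D., Kretzu, B.: New projection-free algorithms for online convex optimization with adaptive regret guarantees. In: COLT (2022)
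\bibitem{GHS} Ghai, U., Hazan, E., Singer, Y.: Exponentiated gradient meets gradient descent. In: ALT (2020)
\bibitem{GL} Grimmer, B., Liu, N.: Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608 (2026)
\bibitem{GM} Gu\'elat, J., Marcotte, P.: Some comments on Wolfe's `away step'. Math. Program. 35 (1986)
\bibitem{GN} Guzm\'an, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31 (2015)
\bibitem{HRX} Hanzely, F., Richt\'arik, P., Xiao, L.: Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. Comput. Optim. Appl. 79 (2021)
\bibitem{Hendrikx} Hendrikx, H., Xiao, L., Bubeck, S., Bach, F., Massouli\'e, L.: Statistically preconditioned accelerated gradient method for distributed optimization. In: ICML (2020)
\bibitem{Jaggi} Jaggi, M.: Revisiting Frank-Wolfe: projection-free sparse convex optimization. In: ICML (2013)
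\bibitem{Kovalev} Kovalev, D., Beznosikov, A., Borodich, E., Gasnikov, A., Scutari, G.: Optimal gradient sliding and its application to optimal distributed optimization under similarity. In: NeurIPS (2022)
\bibitem{Lan} Lan, G.: The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550 (2013)
\bibitem{LZ} Lan, G., Zhou, Y.: Conditional gradient sliding for convex optimization. SIAM J. Optim. 26 (2016)
\bibitem{LSW} Lee, Y.T., Sidford, A., Wong, S.C.: A faster cutting plane method and its implications for combinatorial and convex optimization. In: FOCS (2015)
\bibitem{LFN} Lu, H., Freund, R.M., Nesterov, Y.: Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. 28 (2018)
\bibitem{Nesterov} Nesterov, Y.: Lectures on Convex Optimization, 2nd edn. Springer (2018)
\bibitem{Pokutta} Pokutta, S.: Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621 (2026)
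\bibitem{Sinha} Sinha, M.: Lower bounds for linear-oracle online learning. arXiv:2609.38375 (2026)
\bibitem{TPT} Takahashi, S., Pokutta, S., Takeda, A.: Fast Frank-Wolfe algorithms with adaptive Bregman step-size for weakly convex functions. arXiv:2504.04330 (2025)
\bibitem{MOLES} Thekumparampil, K.K., Jain, P., Netrapalli, P., Oh, S.: Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. In: NeurIPS (2020)
\bibitem{VS} Vyguzov, A.A., Stonyakin, F.S.: A fully adaptive Frank-Wolfe algorithm for relatively smooth problems and its application to centralized distributed optimization. arXiv:2507.05669 (2025)
\bibitem{WGKT} Weibel, J., Gaillard, P., Koolen, W., Taylor, A.: An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845 (2026)
\bibitem{YFC} Yurtsever, A., Fercoq, O., Cevher, V.: A conditional-gradient-based augmented Lagrangian framework. In: ICML (2019)
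\end{thebibliography}

\end{document}
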